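# Sharp Convergence Rates of Descent and Interior Bregman Gradient Methods for Definable Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonconvex vector optimization problems (VOPs), descent methods are known to bring the stationarity measure below $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations. For a single semialgebraic objective, $\mathcal O(\varepsilon^{-1})$ iterations suffice. We determine the exact exponent for VOPs whose objective and ordering cone are definable in an o-minimal structure. It equals $4/3$ for every non-polyhedral cone, including the second-order, semidefinite and exponential cones. Specifically, for every $\eta>0$, bounded descent sequences have best-iterate rate $\mathcal O(k^{-3/4+\eta})$, and there is a semialgebraic objective of two variables on which the rate is no better than $k^{-3/4-\eta}$. For the interior Bregman gradient method, the known $\mathcal O(1/k)$ bound on the merit function improves to $\mathcal O(k^{-3/2+\eta})$, also for the Shannon and Burg entropies, and the exponent $3/2$ is optimal.

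**Keywords** Vector optimization · Bregman distance · Non-polyhedral cone · O-minimal structure · Sard theorem · Iteration complexity

**Mathematics Subject Classification** 90C29 · 90C26 · 65K05 · 03C64

## 1 Introduction

Fix a closed convex pointed cone $C\subset\mathbb R^m$ with interior points, and write $y\preceq_C y'$ when $y'-y\in C$. We study the problem

$$\min_{x\in\Omega}F(x),\tag{VOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $\Omega$ is a closed convex set with interior points. No convexity of $F$ is assumed. The orthant $C=\mathbb R^m_+$ gives multiobjective optimization, while the semidefinite cone gives the minimization of matrix-valued maps in the Löwner order.

Descent methods for (VOP) decrease $F$ in the order $\preceq_C$ at each step, without fixing a scalarization. They go back to Fliege and Svaiter [12] and, for general cones, to Graña Drummond and Svaiter [15]. In the nonconvex multiobjective case, they reduce the stationarity measure $s(x)$, which plays the role of the gradient norm, below $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations [13, 21]. Chen, Tang and Yang [9] carried relative smoothness [3, 19] over to general cones and introduced an interior Bregman gradient method. Its merit function $v_\ell$ is a multiple of $s^2$ in the Euclidean case. They proved $\min_{j<k}v_\ell(x^j)=\mathcal O(1/k)$ for kernels with a positive symmetry coefficient [9, Theorem 2]. Their faster rates, like those in the later framework [8], need convexity or a PL-type inequality.

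For general smooth functions the exponent $2$ cannot be lowered, even when $m=1$ [5]. However, most objectives in applications are semialgebraic, analytic or otherwise definable. For one such objective, the Kurdyka–Łojasiewicz (KL) inequality [17] shows that bounded descent sequences have finite length [1, 2], and the complexity drops to $\mathcal O(\varepsilon^{-1})$. This theory was recently extended to Bregman methods whose iterates approach the boundary [6, 7].

This raises the question of the true rate for definable VOPs, and of how it depends on the cone. We show that the exponent is the same for all non-polyhedral definable cones, and that it is neither $1$ nor $2$. More precisely, let $\eta>0$ be arbitrary.

- We prove a Sard-type theorem for monotone chains: a chain of $\varepsilon$-stationary values with gaps of depth $\varepsilon$ has $\mathcal O(\varepsilon^{-1/3-\eta})$ elements (Theorem 1).
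- Every bounded descent sequence has only $\mathcal O(\varepsilon^{-4/3-\eta})$ iterates with $s(x^k)>\varepsilon$. The exponent does not depend on $n$, $m$ or $F$ (Theorem 2).
- The interior Bregman gradient method satisfies $\min_{j<k}v_\ell(x^j)=\mathcal O(k^{-3/2+\eta})$. No symmetry of the kernel is needed, and the iterates may approach the boundary of the orthant (Theorem 3).
- These exponents are optimal for every non-polyhedral definable cone, and one objective serves for all descent methods. For semidefinite cones of order at least four, it can be chosen polynomial (Theorem 4 and Corollary 1).

For comparison, our argument gives the exponent $1$ for polyhedral cones.

The sequences in our examples have infinite length, so the upper bound cannot come from the usual KL argument. Instead, we rescale an extremal chain and pass to a limit, an idea borrowed from Furstenberg's microsets [14]. The limit is controlled by the definability of Hausdorff limits [4, 18, 20]. The closest Sard-type results we know are Yomdin's bounds for near-critical values [22] and the tame Sard theorems in [10, 16]. They measure the whole set of critical or locally optimal values, whereas we need to measure its ordered subsets.

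Section 2 collects notation and background. Section 3 proves the chain theorem. Section 4 derives the convergence rates, Section 5 proves that they are sharp, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $B[x,r]$ is a closed ball.
- $JF(x)$ is the Jacobian of $F$ at $x$, and $C^*$ is the dual cone of $C$.
- $G=\operatorname{conv}\{c\in C^*:\|c\|=1\}$ and $\lambda(y)=\min_{c\in G}\langle c,y\rangle$.
- $f\lesssim g$ means $f\le\kappa g$ for a constant $\kappa>0$ that depends only on the fixed data. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

### 2.2 Vector optimization

The function $\lambda$ is positively homogeneous, superadditive and $1$-Lipschitz. It is nonnegative exactly on $C$, where it equals the distance to the boundary of $C$. By the minimax theorem,

$$s(x):=\min_{c\in G}\|JF(x)^Tc\|=\max_{\|\xi\|\le1}\lambda(JF(x)\xi).\tag{1}$$

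A point $x\in\operatorname{int}\Omega$ is $C$-stationary in the sense of [15] if and only if $s(x)=0$.

The next definition is the vector form of the standard conditions in [1, 2].

**Definition 1** Let $\sigma\in(0,1]$. We call $\{x^k\}$ a *$\sigma$-descent sequence* if, for all $k$,

$$\lambda\big(F(x^k)-F(x^{k+1})\big)\ge\sigma\|x^{k+1}-x^k\|^2,\qquad \|x^{k+1}-x^k\|\ge\sigma s(x^k).$$

**Remark 1** If $JF$ is locally Lipschitz, bounded sequences of the steepest descent method [15], with Armijo or small constant steps, have this property for some $\sigma$. In that case $s$ is locally Lipschitz, so implicit methods that control $s(x^{k+1})$ in place of $s(x^k)$ are covered too.

### 2.3 Relative smoothness and the merit function

Let $\omega$ be a Legendre function with $\operatorname{cl}(\operatorname{dom}\omega)=\Omega$, and let $D_\omega(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle$. Fix $e\in\operatorname{int}C$ with $\max_{c\in G}\langle c,e\rangle=1$.

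**Definition 2** [9] The map $F$ is *$(L,C,e)$-smooth relative to $\omega$* if

$$F(y)\preceq_C F(x)+JF(x)(y-x)+LD_\omega(y,x)e\qquad\forall x,y\in\operatorname{int}\Omega.$$

For $\ell>0$ and $x\in\operatorname{int}\Omega$, the merit function of [9] is

$$v_\ell(x)=\sup_{y\in\Omega}\big\{\lambda(JF(x)(x-y))-\ell D_\omega(y,x)\big\}.\tag{2}$$

As in [9], we assume that the supremum is attained at a unique point $V_\ell(x)\in\operatorname{int}\Omega$. This holds, for instance, when $\omega$ is supercoercive. By [9, Proposition 3(iv)],

$$v_\ell(x)=\ell D_\omega(x,V_\ell(x)).\tag{3}$$

### 2.4 Definable sets

"Definable" refers to a fixed o-minimal structure on the real field [11]. Semialgebraic sets form one such structure. The structure $\mathbb R_{\mathrm{an},\exp}$ also contains the exponential and power cones, and the restrictions of real-analytic maps to closed balls.

**Lemma 1** *The following statements hold.*

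1. *(Choice) A definable family of nonempty sets has a definable selection.*
2. *(Cells) Given $r\ge1$ and finitely many definable maps on a definable set, the set has a finite partition into $C^r$ cells on which the maps are $C^r$. Each cell is connected, and is the image of an open subset of some $\mathbb R^d$ under a definable $C^r$ embedding whose inverse is a coordinate projection.*
3. *(Monotonicity) For a definable family of maps $[0,1]\to\mathbb R^d$, there is $N_0$ such that each map, after removal of at most $N_0$ points, is $C^1$ with monotone coordinates on each remaining interval.*
4. *(Limits) The Hausdorff limit of a convergent sequence of nonempty compact sets from one definable family is definable.*

For the first three statements see [11]. For the fourth see [18], and also [4, 20].

**Assumption 1** The cone $C$ is definable, $F$ is $C^1$ on $\mathbb R^n$, and the restriction of $F$ to each closed ball is definable.

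This assumption is in force throughout Sections 3 and 4.

## 3 A Sard Theorem for Monotone Chains

**Definition 3** Let $X\subset\mathbb R^n$ be a closed ball and $\varepsilon>0$. An *$\varepsilon$-chain in $X$* is a list $(x_1,c_1),\dots,(x_N,c_N)\in X\times G$ such that

$$\|JF(x_i)^Tc_i\|\le\varepsilon\quad(i\le N),\qquad\lambda\big(F(x_i)-F(x_{i+1})\big)\ge\varepsilon\quad(i<N).$$

Summing the gaps gives $N\lesssim1+1/\varepsilon$, which corresponds to the usual $\mathcal O(\varepsilon^{-2})$ complexity. Definability gives much more.

**Theorem 1** *Assume that either (i) $\beta>1/3$, or (ii) $\beta>0$ and $C$ is polyhedral. For every closed ball $X$ there is $\kappa$ such that, for all $\varepsilon>0$, every $\varepsilon$-chain in $X$ has at most $\kappa(1+1/\varepsilon)^\beta$ elements.*

**Remark 2** The exponent $1/3$ already appears for the second-order cone

$$K_0=\{y\in\mathbb R^3:y_1\ge0,\ y_3\ge0,\ 2y_1y_3\ge y_2^2\}$$

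and $F(x)=(x,x^2/2,x^3/6)$. Every point is stationary, because $F'(x)$ lies on the boundary of $K_0$. Nevertheless, $\lambda(F(x+\delta)-F(x))\asymp\delta^3$ for bounded $x$ and small $\delta>0$.

### 3.1 Limits of extremal chains

By superadditivity of $\lambda$, a nonempty sublist of an $\varepsilon$-chain is an $\varepsilon$-chain. We define the widths of a chain $J$ and of a nonempty compact set $Z\subset\mathbb R^m\times\mathbb R^m$ by

$$W(J)=\varepsilon+\max_{i,j,l\in J}\langle c_l,F(x_i)-F(x_j)\rangle,$$

$$\operatorname{wd}(Z)=\max\{\langle c,y'-y''\rangle:(y,c),(y',c'),(y'',c'')\in Z\}.$$

Then $\varepsilon|J|\le W(J)\le\varepsilon+\operatorname{diam}F(X)$. To prove Theorem 1, it therefore suffices to bound the ratio

$$|J|\,\big(\varepsilon/W(J)\big)^\beta.\tag{4}$$

**Proposition 1** *Let $\beta>0$, and suppose that (4) is unbounded over all $\varepsilon>0$ and all $\varepsilon$-chains in $X$. Then there are a compact convex set $\Pi\subset\mathbb R^m$, a compact definable set $\Lambda\subset\mathbb R^m\times\Pi$ and a probability measure $\mu$ on $\Lambda$ such that:*

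*(i) $\mu(Z)\le\operatorname{wd}(Z)^\beta$ for every nonempty compact $Z\subset\Lambda$;*

*(ii) if $(y,c),(y',c')\in\operatorname{supp}\mu$, then $\langle\cdot,y'-y\rangle$ is nonnegative on $\Pi$ or nonpositive on $\Pi$;*

*(iii) $\langle c(\tau),\dot y(\tau)\rangle=0$ along every definable $C^1$ curve $(y(\tau),c(\tau))$ in $\Lambda$;*

*(iv) if $C$ is polyhedral, then $\Pi$ is a polytope.*

*Proof* Choose $\varepsilon_\nu$-chains $J_\nu$ whose ratios (4) tend to infinity. Replace each by a sublist of maximal ratio, and put $W_\nu=W(J_\nu)$. Then $|J_\nu|\to\infty$, and

$$\frac{\varepsilon_\nu}{W_\nu}\le\frac1{|J_\nu|}\to0,\qquad\frac{|I|}{|J_\nu|}\le\Big(\frac{W(I)}{W_\nu}\Big)^\beta\quad\text{for }\emptyset\ne I\subset J_\nu.\tag{5}$$

Let $\bar y_\nu$ be the value of $F$ at the first point of $J_\nu$. Let $Y_\nu$ be the convex hull of $B[0,W_\nu]$ and the points $\pm(F(x_i)-\bar y_\nu)$, $i\in J_\nu$. By John's ellipsoid theorem, some invertible matrix $R_\nu$ satisfies $B[0,1]\subset R_\nu Y_\nu\subset B[0,\sqrt m]$. Define

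$$\Theta_\nu(x,c)=\big(R_\nu(F(x)-\bar y_\nu),\ W_\nu^{-1}R_\nu^{-T}c\big).$$

This change of variables divides all pairings $\langle c,F(x)-F(x')\rangle$ by $W_\nu$. For $l\in J_\nu$ we have $|\langle c_l,\cdot\rangle|\le W_\nu$ on $Y_\nu$, so $\|W_\nu^{-1}R_\nu^{-T}c_l\|\le1$. Thus $\Theta_\nu(J_\nu)$ lies in the compact set

$$\Lambda_\nu=\{\Theta_\nu(x,c):(x,c)\in X\times G,\ \|JF(x)^Tc\|\le\varepsilon_\nu\}\cap\big(B[0,\sqrt m]\times B[0,1]\big).$$

The sets $\Lambda_\nu$ belong to one definable family, with parameters $(R_\nu,\bar y_\nu,W_\nu,\varepsilon_\nu)$.

Let $\mu_\nu$ be the uniform probability measure on $\Theta_\nu(J_\nu)$, and let $\Pi_\nu=(R_\nu^{-T}C^*)\cap[-1,1]^m$. Along a subsequence, $\Lambda_\nu\to\Lambda$ and $\Pi_\nu\to\Pi$ in the Hausdorff metric, and $\mu_\nu\to\mu$ weakly. Then $\operatorname{supp}\mu\subset\Lambda\subset\mathbb R^m\times\Pi$, and $\Lambda$ is definable by Lemma 1(4).

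(i) For a bounded open neighborhood $U$ of $Z$, (5) gives

$$\mu(Z)\le\liminf_\nu\mu_\nu(U)\le\liminf_\nu\big(\varepsilon_\nu/W_\nu+\operatorname{wd}(\operatorname{cl}U)\big)^\beta=\operatorname{wd}(\operatorname{cl}U)^\beta.$$

Now let $U$ shrink to $Z$.

(ii) Both points are limits of points of $\Theta_\nu(J_\nu)$. Along a subsequence, the two approximating points occur in the same order in their chains. The difference of their first components then pairs with a fixed sign against all of $\Pi_\nu$. This passes to the limit.

(iii) Let $(y,c):[0,1]\to\Lambda$ be a definable $C^1$ curve. Select a point $(y_\nu(\tau),c_\nu(\tau))\in\Lambda_\nu$ nearest to $(y(\tau),c(\tau))$, together with a preimage as in the definition of $\Lambda_\nu$, whose first component we call $x_\nu(\tau)$. By Lemma 1(1), this can be done definably in $\tau$ and the parameters jointly. Hausdorff convergence gives $(y_\nu,c_\nu)\to(y,c)$ uniformly.

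By Lemma 1(3), $[0,1]$ splits into a bounded number of intervals on which $(x_\nu,y_\nu,c_\nu)$ is $C^1$ with monotone coordinates. These maps are uniformly bounded, so $\int\|\dot x_\nu\|$ and $\int\|\dot y_\nu\|$, taken over those intervals, are bounded in $\nu$. Write

$$\int_0^1\langle c,\dot y\rangle=\int\langle c,\dot y-\dot y_\nu\rangle+\int\langle c-c_\nu,\dot y_\nu\rangle+\int\langle c_\nu,\dot y_\nu\rangle.$$

The first term tends to zero after integration by parts on each interval. The second tends to zero by uniform convergence. The third tends to zero because $|\langle c_\nu,\dot y_\nu\rangle|\le(\varepsilon_\nu/W_\nu)\|\dot x_\nu\|$. The same argument applies on every subinterval, which proves (iii).

(iv) If $C$ is polyhedral, the sets $\Pi_\nu$ are polytopes with a bounded number of facets, hence of vertices. Their limit is a polytope. $\square$

Property (iii) will be used in the following form.

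**Lemma 2** *Let $\pi$ be the orthogonal projection onto a subspace $V\subset\mathbb R^m$, let $S\subset V$ be a $C^1$ cell, and let $c:S\to V$ be continuous and definable. Suppose that each $z\in S$ equals $\pi y$ for some $y$ with $(y,c(z))\in\Lambda$. Then $c(z)$ is normal to $S$ at every $z\in S$.*

*Proof* Every tangent vector is the velocity of a definable $C^1$ curve $z(\tau)$ in $S$. Choose a definable lift $(y(\tau),c(z(\tau)))\in\Lambda$ with $\pi y(\tau)=z(\tau)$. The lift is $C^1$ outside a finite set, and there $\langle c(z),\dot z\rangle=\langle c(z),\dot y\rangle=0$. Continuity gives $\langle c(z),\dot z\rangle=0$ everywhere. $\square$

### 3.2 Proof of Theorem 1

Suppose that (4) is unbounded, and take $\Pi,\Lambda,\mu$ from Proposition 1. In both cases we show that $\mu=0$, which is a contradiction.

**Case (i).** Let $V$ be the span of the second components of the points of $\Lambda$, and let $\pi$ be the orthogonal projection onto $V$. Put

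$$\Sigma=\{\pi y:(y,c)\in\Lambda\},\qquad\Gamma=\{\pi y:(y,c)\in\operatorname{supp}\mu\},$$

and let $\Lambda_z=\{c:(y,c)\in\Lambda\text{ for some }y\text{ with }\pi y=z\}$ for $z\in\Sigma$.

*Step 1: $\Gamma$ is at most one-dimensional.* Choose a basis of $V$ among the second components, and let $c_0$ be its sum. For $z,z'\in\Gamma$, all basis vectors pair with $z'-z$ with the same sign, by Proposition 1(ii). Therefore

$$\|z'-z\|\lesssim|\langle c_0,z'-z\rangle|\qquad\forall z,z'\in\Gamma.\tag{6}$$

*Step 2: one multiplier dominates each fiber.* The compact set $\Lambda_z$ contains vectors $c^1(z),\dots,c^m(z)$ such that every element of $\Lambda_z$ is a linear combination of them with coefficients in $[-1,1]$. Indeed, take a basis of $\operatorname{span}\Lambda_z$ in $\Lambda_z$ of maximal volume, apply Cramer's rule, and repeat vectors if necessary. By Lemma 1(1), the maps $c^i$ can be chosen definable. Set $\bar c=\sum_ic^i$. Using the common sign again, we get, for $z,z'\in\Gamma$ and $c\in\Lambda_z$,

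$$|\langle c,z'-z\rangle|\le|\langle\bar c(z),z'-z\rangle|\le|\langle\bar c(z)+\bar c(z'),z'-z\rangle|.\tag{7}$$

*Step 3: a cubic estimate.* Partition $\Sigma$ into $C^3$ cells on which all $c^i$ are $C^3$. By Lemma 2, $\bar c$ is normal to each cell. Each cell is a countable union of sets $Q=f(B)$, where $f$ is the embedding of Lemma 1(2) and $B$ is a closed ball. Fix one such $Q$.

For $z=f(u)$ and $z'=f(u')$ in $Q$, put $\Delta=\|z'-z\|$, $z(\tau)=f(u+\tau(u'-u))$ and $c(\tau)=\bar c(z(\tau))$. Since $\|u'-u\|\le\Delta$, both curves have first derivatives $\mathcal O(\Delta)$ and second derivatives $\mathcal O(\Delta^2)$. Since $\langle c(\tau),\dot z(\tau)\rangle=0$,

$$\begin{aligned}\langle\bar c(z)+\bar c(z'),z'-z\rangle&=\int_0^1\langle c(0)+c(1)-2c(\tau),\dot z(\tau)\rangle\,d\tau\\&=\langle\dot c(0),\dot z(0)\rangle\int_0^1(1-2\tau)\,d\tau+\mathcal O(\Delta^3)=\mathcal O(\Delta^3).\end{aligned}\tag{8}$$

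*Step 4: covering.* Cover the bounded set $\langle c_0,Q\rangle$ by $\mathcal O(N)$ closed intervals $I_j$ of length $1/N$, and let

$$Z_j=\{(y,c)\in\operatorname{supp}\mu:\pi y\in Q,\ \langle c_0,\pi y\rangle\in I_j\}.$$

For three points of $Z_j$ we have $\langle c,y'-y''\rangle=\langle c,\pi y'-\pi y\rangle-\langle c,\pi y''-\pi y\rangle$. Hence (6)–(8) give $\operatorname{wd}(Z_j)\lesssim N^{-3}$ whenever $Z_j\neq\emptyset$. By Proposition 1(i),

$$\mu\{(y,c):\pi y\in Q\}\lesssim N^{1-3\beta}\to0\qquad(N\to\infty).$$

Countably many sets $Q$ cover $\Sigma$, so $\mu=0$.

**Case (ii).** Now $\Pi$ is a polytope. Fix a nonempty face $\Phi$, possibly $\Pi$ itself. Let $\pi$ be the orthogonal projection onto $\operatorname{span}\Phi$, and define $\Sigma$, $\Gamma$ and $\Lambda_z$ as above, using only the points $(y,c)$ with $c$ in the relative interior $\operatorname{ri}\Phi$. Choose $c(z)\in\Lambda_z$ definably, and partition $\Sigma$ into $C^1$ cells on which $c$ is continuous.

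By Lemma 2, $\langle c(z),z'-z\rangle=o(\|z'-z\|)$ as $z'\to z$ within a cell. On the other hand, let $z,z'\in\Gamma$. Since $c(z)\in\operatorname{ri}\Phi$ and $\langle\cdot,z'-z\rangle$ does not change sign on $\Phi$, there is $\kappa_z>0$, independent of $z'$, with

$$|\langle c(z),z'-z\rangle|\ge\kappa_z\max_{c\in\Phi}|\langle c,z'-z\rangle|.$$

The maximum is a norm of $z'-z\in\operatorname{span}\Phi$. Thus $\Gamma$ is discrete in each cell, and so it is countable. Each nonempty set $\{(y,c)\in\Lambda:c\in\Phi,\ \pi y=z\}$ is compact and has width zero, so it is $\mu$-null. It follows that $\mu(\mathbb R^m\times\operatorname{ri}\Phi)=0$. Summing over the faces gives $\mu=0$. $\square$

## 4 Convergence Rates for Definable VOPs

Throughout this section, $\beta$ is as in Theorem 1. We first turn the chain bound into a count of iterations.

**Lemma 3** *Let $\{x^k\}$ lie in a closed ball $X$, with $F(x^{k+1})\preceq_CF(x^k)$ for all $k$. Then, for all $\varepsilon,\delta>0$,*

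$$\#\big\{k:s(x^k)\le\varepsilon,\ \lambda(F(x^k)-F(x^{k+1}))\ge\delta\big\}\le\kappa\lceil\varepsilon/\delta\rceil(1+1/\varepsilon)^\beta.$$

*Proof* List these indices in increasing order, and keep every $\lceil\varepsilon/\delta\rceil$-th one, starting with the first. By superadditivity of $\lambda$, the corresponding iterates, paired with minimizers in (1), form an $\varepsilon$-chain. Apply Theorem 1. $\square$

### 4.1 Descent methods

**Theorem 2** *Let $\{x^k\}$ be a $\sigma$-descent sequence in a closed ball $X$, and let $\eta>0$. Then:*

*(i) $\#\{k:s(x^k)>\varepsilon\}\lesssim\varepsilon^{-4/3-\eta}$ for $\varepsilon\in(0,1]$;*

*(ii) $\sum_ks(x^k)^p<\infty$ for every $p>4/3$;*

*(iii) $\min_{j<k}s(x^j)\lesssim k^{-3/4+\eta}$.*

*The constants depend only on $F,C,X,\sigma,\eta$. If $C$ is polyhedral, both $4/3$ and $3/4$ can be replaced by $1$.*

*Proof* Definition 1 gives $\lambda(F(x^k)-F(x^{k+1}))\ge\sigma^3s(x^k)^2$. Lemma 3 with $\delta=\sigma^3\varepsilon^2/4$ yields

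$$\#\{k:\varepsilon/2<s(x^k)\le\varepsilon\}\lesssim(1+1/\varepsilon)^{1+\beta}.$$

Since $s$ is bounded on $X$, summing over dyadic levels gives $\#\{k:s(x^k)>\varepsilon\}\lesssim\varepsilon^{-1-\beta}$ and $\sum_ks(x^k)^p\lesssim1$ for $p>1+\beta$. The latter implies $\min_{j<k}s(x^j)\lesssim k^{-1/p}$. Take $\beta$ close to $1/3$, or close to $0$ in the polyhedral case. $\square$

### 4.2 Interior Bregman gradient method

> **Algorithm 1** (interior Bregman gradient method [9])
>
> **Data:** $x^0\in\operatorname{int}\Omega$ and $\ell\ge L$, where $F$ is $(L,C,e)$-smooth relative to $\omega$.
>
> **For** $k=0,1,\dots$, set $x^{k+1}=V_\ell(x^k)$.

Relative smoothness and the normalization of $e$ give

$$\lambda\big(F(x^k)-F(x^{k+1})\big)\ge v_\ell(x^k)+(\ell-L)D_\omega(x^{k+1},x^k)\ge v_\ell(x^k).\tag{9}$$

**Assumption 2** The kernel $\omega$ is $C^2$ on $\operatorname{int}\Omega$, the sequence $\{x^k\}$ is bounded, and one of the following holds:

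(a) the closure of $\{x^k\}$ lies in $\operatorname{int}\Omega$;

(b) $\Omega=\mathbb R^n_+$, and each function $x_i^2\,\partial_i^2\omega(x)$ is bounded on bounded subsets of $\operatorname{int}\Omega$.

Condition (a) is automatic when $\Omega=\mathbb R^n$. Condition (b) holds for the Shannon entropy, the Burg entropy and the fractional power kernels.

**Theorem 3** *Let $\{x^k\}$ be generated by Algorithm 1, and suppose that Assumption 2 holds. Then $\sum_kv_\ell(x^k)^p<\infty$ for every $p>2/3$, and*

$$\min_{j<k}v_\ell(x^j)=\mathcal O(k^{-3/2+\eta})\qquad\text{for every }\eta>0.$$

*If $C$ is polyhedral, $2/3$ and $3/2$ can be replaced by $1/2$ and $2$.*

*Proof* Let $x=x^k$ satisfy $v_\ell(x)\le\varepsilon^2$ with $\varepsilon\in(0,1]$, and fix an integer $q\ge2$.

In case (a), test (2) with $y=x-r\varepsilon\xi$, where $\|\xi\|\le1$ and $r>0$ is small and independent of $k$. Then $D_\omega(y,x)\lesssim\varepsilon^2$, so (1) gives

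$$s(x)\lesssim\varepsilon.\tag{10}$$

In this case put $\tilde F=F$ and $u^k=x^k$.

In case (b), test (2) with $y=x-\frac\varepsilon2\operatorname{diag}(x)\xi$. Since $\nabla^2\omega$ is positive semidefinite, $|\partial_i\partial_j\omega|\lesssim1/(x_ix_j)$ on the segment $[x,y]$. Thus $D_\omega(y,x)\lesssim\varepsilon^2$ again. By the minimax theorem, some $c\in G$ satisfies $x_i|\partial_i\langle c,F\rangle(x)|\lesssim\varepsilon$ for all $i$. We now use a power substitution, as is done for scalar problems in [6]. Put $\tilde F(u)=F(u_1^q,\dots,u_n^q)$ and $u_i^k=(x_i^k)^{1/q}$. Then $\tilde F$ satisfies Assumption 1, and since $JF$ is bounded along the iterates,

$$|\partial_i\langle c,\tilde F\rangle(u^k)|=q\,x_i^{1-1/q}|\partial_i\langle c,F\rangle(x)|\lesssim\varepsilon^{1-1/q}.$$

In both cases $\tilde F(u^k)=F(x^k)$, and the stationarity measure of $\tilde F$ at $u^k$ is $\mathcal O(\varepsilon^{1-1/q})$. By (9) and Lemma 3, applied to $\tilde F$ with $\delta=\varepsilon^2/4$,

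$$\#\{k:\varepsilon^2/4<v_\ell(x^k)\le\varepsilon^2\}\lesssim\varepsilon^{-1-\beta-1/q}.$$

By (9), only finitely many $k$ have $v_\ell(x^k)>1$. Dyadic summation gives $\sum_kv_\ell(x^k)^p<\infty$ whenever $2p>1+\beta+1/q$, and then $\min_{j<k}v_\ell(x^j)=\mathcal O(k^{-1/p})$. Take $q$ large and $\beta$ close to its lower bound. $\square$

**Remark 3** The longer steps $L/(1+\alpha(\omega))<\ell<L$ of [9] are also covered, where $\alpha(\omega)=\inf_{x\ne y}D_\omega(x,y)/D_\omega(y,x)$. By (3), the middle term of (9) is then at least $\big(1-\frac{L-\ell}{\alpha(\omega)\ell}\big)v_\ell(x^k)$, so only the constants change. In case (b), the theorem concerns the merit function and does not assert that accumulation points on the boundary are stationary.

## 5 Sharpness of the Rates

**Theorem 4** *Let $C$ be definable and non-polyhedral, and let $\eta>0$.*

*(i) There is a semialgebraic $C^2$ map $F:\mathbb R^2\to\mathbb R^m$, constant outside $B[0,2]$, with the following property. For every $\sigma\in(0,1]$ there is $R_\sigma>1$ such that every $\sigma$-descent sequence with $1<\|x^0\|<R_\sigma$ is bounded and satisfies*

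$$\inf_{k\ge1}k^{3/4+\eta}s(x^k)>0.$$

*(ii) Suppose that some subspace meeting $\operatorname{int}C$ intersects $C$ in a cone linearly isomorphic to $K_0\times K_0$. Then a polynomial map $F$ has the same property.*

Part (ii) applies to products of two or more second-order cones of dimension at least three. It also applies to the semidefinite cone of order $d\ge4$, through the matrices $\operatorname{diag}(Y,Y',(\operatorname{tr}Y)I_{d-4})$ with symmetric $2\times2$ blocks $Y,Y'$.

The construction follows Remark 2. Advancing by $\delta$ along a curve like the twisted cubic creates a slack of order $\delta^3$ in the cone order. We make the iterates spend this slack on one turn around the unit circle, with steps of length about $\delta^3$. There are about $\delta^{-1}$ turns, so about $\delta^{-4}$ steps are taken at stationarity level $\delta^3$.

### 5.1 Curved sections and interpolation

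Let $E$ be a subspace containing a unit vector $e_0\in\operatorname{int}C$. For $y\in C\cap E$, let $d_E(y)$ be the distance from $y$ to the relative boundary of $C\cap E$. Since $y-d_E(y)e_0\in C$,

$$\lambda(e_0)\,d_E(y)\le\lambda(y)\le d_E(y).\tag{11}$$

**Lemma 4** *Let $C$ be definable and non-polyhedral, and let $r\ge2$. There is a three-dimensional subspace $E$ meeting $\operatorname{int}C$, with linear coordinates $(y_1,y_2,y_3)$, such that $K=C\cap E$ has the compact base $K\cap\{y_1=1\}$. Near $(1,0,0)$ this base is given by $y_3\ge g(y_2)$, where $g$ is $C^{r+1}$, $g(0)=g'(0)=0$ and $g''(0)=1$.*

*Proof* Take a compact base of $C$, cut out by a hyperplane, and partition its relative boundary into $C^{r+1}$ cells. The cells of top dimension are open in that boundary, and their union is dense in it. If all of them were flat, the boundary would lie in finitely many supporting hyperplanes, and the base would be a polytope. Hence some such cell has nonzero normal curvature at some point, in some tangent direction. Let $E$ be spanned by this point, this direction and a relative interior point of the base. The implicit function theorem and a scaling of the coordinates give $g$. $\square$

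The next lemma lets us treat a descent sequence as a continuous curve.

**Lemma 5** *Let $F:\mathbb R^2\to\mathbb R^m$ be $C^2$, with first and second derivatives vanishing on the unit circle, and let $s(x)>0$ for $1<\|x\|\le R$. Suppose that $T:\mathbb R^2\to[0,\infty)$ is continuous, vanishes on the circle, is bounded away from zero on $\{\|x\|\ge R'\}$ for every $R'>1$, and satisfies*

$$\lambda(F(x)-F(x'))\lesssim T(x)-T(x')\quad\text{whenever }F(x')\preceq_CF(x).$$

*Let $\{x^k\}$ be a $\sigma$-descent sequence with $\|x^0\|>1$ sufficiently close to $1$. Then all segments $[x^k,x^{k+1}]$ lie in $\{1<\|x\|<R\}$, and $\|x^k\|\to1$. At every point $x$ of such a segment, $\xi=x^k-x^{k+1}$ satisfies*

$$\|\xi\|\le\frac2\sigma s(x),\qquad\lambda(JF(x)\xi)\ge\frac{\sigma^2}4s(x)\|\xi\|>0.\tag{12}$$

*Proof* The values $T(x^k)$ are nonincreasing, and $\sigma\sum_k\|x^{k+1}-x^k\|^2\lesssim T(x^0)$. Suppose inductively that $\|x^k\|>1$. If $T(x^0)$ is small, then $x^k$ is close to the circle and the step is short. Hence the segment lies in $\{\|x\|<R\}$, and $JF$ is $(\sigma/2)$-Lipschitz on it. Therefore

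$$\lambda(JF(x)\xi)\ge\frac\sigma2\|\xi\|^2,\qquad s(x)\le s(x^k)+\frac\sigma2\|\xi\|\le\frac2\sigma\|\xi\|.$$

Since $s(x^k)>0$, we have $\xi\ne0$, and (12) follows using (1). In particular $JF\ne0$ on the segment, so the segment misses the circle and $\|x^{k+1}\|>1$. Finally, the steps tend to zero, so $s(x^k)\to0$ and $\|x^k\|\to1$. $\square$

### 5.2 Proof of Theorem 4(i)

*Step 1: the objective.* Fix an integer $M\ge2$, and apply Lemma 4 with $r=M+2$. Let $P$ be the polynomial with $P(0)=0$ whose derivative is the Taylor polynomial of $g$ of degree $r$.

Choose piecewise polynomial $C^2$ functions $A:\mathbb R\to[-1,10]$ and $\chi:\mathbb R\to[0,1]$ such that:

- $A=10$ on $[-1,1]$, and $A=-1$ outside $(-2,2)$;
- $\chi=1$ on $[-2,2]$, and $\chi=0$ outside $(-3,3)$.

Put

$$B(\psi)=\int_0^\psi\chi(1-A),\qquad\gamma=-\int_{\mathbb R}\chi(1-A)\ge18-8>0.$$

Fix a semialgebraic $C^2$ angular coordinate $\theta\in\mathbb R/\mathbb Z$ on the unit circle, extended to be constant on rays. For $\|x\|$ slightly larger than $1$, define

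$$t=(\|x\|-1)^{1/2},\qquad T=t^6,\qquad w=t^M,\qquad h=t^{2M+11}.$$

Let $\vartheta\in[-\frac12,\frac12]$ represent $\theta+t$ modulo $1$, and let $\psi=\vartheta/w$. Set

$$a=hA(\psi),\qquad b=6t^5wh\,\big(B(\psi)+\gamma\vartheta\big),$$

$$F=\big(T,\ \tfrac12T^2+a,\ P(T)+P''(T)a+b\big)\in E.$$

By the choice of $\gamma$, these functions are well defined and $C^2$ across $\vartheta=\pm\frac12$.

We have $T=(\|x\|-1)^3$. The derivatives of $a$ and $b$ in $x$ of order at most two are $\mathcal O(h/(tw)^2)=\mathcal O(t^9)$. Hence $F$ extends by zero to a $C^2$ map across the unit disk. Outside a thin annulus, we interpolate between $F$ and the constant $(1,0,0)$ with a semialgebraic $C^2$ cutoff. The result is a semialgebraic $C^2$ map that equals $(1,0,0)$ outside $B[0,2]$. Its first coordinate, still denoted by $T$, has the properties required in Lemma 5, because (11) gives $\lambda(y)\lesssim y_1$ on $K$.

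*Step 2: the directional derivative.* All estimates below are for $t\to0$, uniformly in $\vartheta$. If $\lambda(JF(x)\xi)>0$, then $dT(\xi)>0$. It therefore suffices to consider directions with $dt(\xi)=1$. Put

$$p=d\vartheta(\xi),\qquad\dot a=\frac{da(\xi)}{6t^5},\qquad\dot b=\frac{db(\xi)}{6t^5},\qquad H=A(\psi)+(B'(\psi)+\gamma w)p.$$

Then $\|\xi\|\asymp t+|p-1|$, and

$$JF(x)\xi=6t^5\big(1,\ T+\dot a,\ P'(T)+P''(T)\dot a+P'''(T)a+\dot b\big).$$

Differentiation gives, uniformly in $p$,

$$a+\dot b=h\big(H+\mathcal O(w/t)\big),\qquad\dot a^2\lesssim th\,(1+|A'(\psi)p|)^2.\tag{13}$$

Moreover, $P'(T)-g(T)$ and $P''(T)-g'(T)$ are $\mathcal O(T^r)=o(h)$, and $P'''(T)=1+\mathcal O(T)$.

Suppose that $\lambda(JF(x)\xi)>0$. Then $\dot a$ is bounded, because the base of $K$ is compact. The functional $y_3-g(T)y_1-g'(T)(y_2-Ty_1)$ supports $K$, so by (11) a constant multiple of it bounds $\lambda$ on $K$. Evaluating it at $JF(x)\xi$ gives

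$$0<\lambda(JF(x)\xi)\lesssim t^5h\,(H+o(1)).\tag{14}$$

Conversely, suppose that $H\in[1,2]$ and $|A'(\psi)p|\le\max|A'|$. Then $y=JF(x)\xi/(6t^5)$ is close to $(1,0,0)$, and Taylor's formula and (13) give $y_3-g(y_2)=h(H+o(1))$. By (11),

$$\lambda(JF(x)\xi)\gtrsim t^5h.\tag{15}$$

*Step 3: the stationarity measure.* If $|\psi|\le2$, take $p=1$. Then $H=1+\gamma w$ and $\|\xi\|\asymp t$, so (15) gives $s(x)\gtrsim t^4h$.

If $|\psi|\ge2$, then $A=-1$, $A'=0$ and $B'=2\chi\ge0$. Take $p=2/(B'+\gamma w)$. Then $H=1$ and $\|\xi\|\lesssim1/w$, so $s(x)\gtrsim t^5hw$.

If $|\psi|\ge3$, then $H=-1+\gamma wp$. By (14), any direction with $\lambda(JF(x)\xi)>0$ has $p\gtrsim1/w$, $\|\xi\|\asymp p$ and $\lambda(JF(x)\xi)\lesssim t^5hwp$. Altogether, for small $t>0$,

$$s(x)\gtrsim t^{3M+16}\ \text{ for all }\psi,\qquad s(x)\lesssim t^{3M+16}\ \text{ for }|\psi|\ge3.\tag{16}$$

*Step 4: forced rotation.* By (16), Lemma 5 applies, with $R$ as close to $1$ as we wish. Along the polygon through the iterates, (12) shows that $t$ decreases strictly, and $t$ tends to zero. We claim that, along the polygon,

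$$\frac{d\vartheta}{dt}\gtrsim1\ \text{ for }|\psi|\le3,\qquad\frac{d\vartheta}{dt}\gtrsim\frac1w\ \text{ for }|\psi|\ge3.\tag{17}$$

For $|\psi|\ge2$, (14) forces $(2\chi+\gamma w)p\ge1/2$, which gives the claim. For $|\psi|\le2$, we combine (12), (14) and $s(x)\gtrsim t^4h$ to obtain

$$\sigma^2t^4h\,|p-1|\lesssim t^5h\,(1+|p|).$$

Hence $p\ge1/2$ once $t$ is small in terms of $\sigma$. This proves (17).

*Step 5: counting the steps.* Let $k$ be large and put $\tau=t(x^k)$. The part of the polygon with $\tau\le t\le2\tau$ is covered by the first $k$ segments. On this part, $w\asymp\tau^M$, and the region $|\psi|\le3$ occupies a $\vartheta$-interval of length $\mathcal O(\tau^M)$ in each turn. By (17), $t$ changes by $\mathcal O(\tau^M)$ during one turn of $\vartheta$. So there are $\gtrsim\tau^{1-M}$ full turns.

In each turn, the polygon has length $\gtrsim1$ in the region $|\vartheta|\ge1/4$. By (12) and (16), each segment that contributes to this length has length $\lesssim\tau^{3M+16}$. Consequently

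$$k\gtrsim\tau^{1-M}\tau^{-(3M+16)}=\tau^{-(4M+15)},$$

and (16) gives

$$s(x^k)\gtrsim\tau^{3M+16}\gtrsim k^{-(3M+16)/(4M+15)}.$$

Also $s(x^k)>0$ for every $k$. Since $(3M+16)/(4M+15)\to3/4$, it remains to choose $M$ large. $\square$

### 5.3 Proof of Theorem 4(ii)

Identify the given section of $C$ with $K_0\times K_0$. Fix $M\ge2$, and now put

$$\rho=\|x\|^2-1,\qquad T=\rho^4,\qquad w=\rho^M,\qquad h=\rho^{2M+7},$$

$$A(x)=4(1+x_1)^2-5,\qquad B(x)=-8x_2-2x_1x_2.$$

Let $\theta$ be the usual polar angle. On the unit circle, $A+\partial_\theta B=1$. Define $a_\pm=hA(\pm x)$, $b_\pm=4\rho^3whB(\pm x)$, and the polynomial map $F=(F_+,F_-)$ with

$$F_\pm=\big(T,\ \tfrac12T^2+a_\pm,\ \tfrac16T^3+Ta_\pm+b_\pm\big).$$

All components are divisible by $\rho^4$. For small $\rho>0$, only directions with $d\rho(\xi)>0$ can have $\lambda(JF(x)\xi)>0$. Normalize $d\rho(\xi)=1$, put $q=w\,d\theta(\xi)$, and let a dot denote the derivative along $\xi$ divided by $4\rho^3$. Then $\|\xi\|\asymp1+|q|/w$, and

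$$JF_\pm(x)\xi=4\rho^3\big(1,\ T+\dot a_\pm,\ \tfrac12(T+\dot a_\pm)^2+H_\pm\big),\qquad H_\pm=a_\pm+\dot b_\pm-\tfrac12\dot a_\pm^2.$$

Differentiation gives

$$a_\pm+\dot b_\pm=h\big[A(\pm x)+(1-A(\pm x))q+o(1)(1+|q|)\big],\qquad\dot a_\pm^2\lesssim\rho h(1+|q|)^2.$$

For $q=1$, both $H_\pm$ equal $h(1+o(1))$. By (11), $s(x)\gtrsim\rho^3hw$.

Conversely, $\lambda(JF(x)\xi)>0$ requires $H_+>0$ and $H_->0$. For the sign with $\pm x_1\le0$ we have $A(\pm x)\le-1$. If $q\le1/4$, the corresponding bracket is at most $-1+2q+o(1)(1+|q|)<0$. Hence $q>1/4$, and then $\lambda(JF(x)\xi)\lesssim\rho^3hq\lesssim\rho^3hw\|\xi\|$.

Thus $s(x)\asymp\rho^{3M+10}$. Lemma 5 applies, and $d\theta/d\rho\ge\rho^{-M}/4$ along the polygon. For large $k$ and $\tau=\rho(x^k)$, the part with $\tau\le\rho\le2\tau$ has length $\gtrsim\tau^{1-M}$, and its segments have length $\lesssim\tau^{3M+10}$. Hence $k\gtrsim\tau^{-(4M+9)}$, and

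$$s(x^k)\gtrsim k^{-(3M+10)/(4M+9)}.$$

Choose $M$ large. $\square$

### 5.4 The lower bound for the Bregman method

**Corollary 1** *Let $C$ be definable and non-polyhedral, and let $\eta>0$. Let $\omega$ be any Legendre function of two variables that is $C^2$ with positive definite Hessian on $\operatorname{int}\Omega$. Then there are $L>0$ and a semialgebraic $C^2$ map $F$, $(L,C,e)$-smooth relative to $\omega$, with the following property. For every $\ell\ge L$, there is a nonempty open set of starting points from which Algorithm 1 satisfies Assumption 2(a) and*

$$\inf_{k\ge1}k^{3/2+\eta}v_\ell(x^k)>0.$$

*Proof* After a translation and dilation of the variables, $B[0,3]\subset\operatorname{int}\Omega$. Take the map $F$ of Section 5.2, with $\eta/2$ in place of $\eta$. Its derivatives vanish outside $B[0,2]$. For large $L$, the function $\langle c,L\omega e-F\rangle$ is therefore convex on $\operatorname{int}\Omega$ for all $c\in G$, which is relative smoothness.

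Enlarge $L$ so that, for $x\in B[0,2]$ and $\ell\ge L$, the concave function maximized in (2) is negative on $\|y-x\|=1$. Then $V_\ell(x)$ is well defined there. Outside $B[0,2]$ we have $V_\ell(x)=x$.

If $T(x^0)<1$, then (9) keeps the iterates in $B[0,2]$. On this ball, (3) gives $v_\ell(x^k)\asymp\|x^{k+1}-x^k\|^2$, and (10) and the boundedness of $s$ give $s(x^k)^2\lesssim v_\ell(x^k)$. The constants do not depend on $x^0$. By (9), $\{x^k\}$ is a $\sigma$-descent sequence with $\sigma$ independent of $x^0$. Theorem 4(i) now gives the result. $\square$

**Remark 4** The lower bounds concern descent methods in the sense of Definition 1. Bounded gradient descent on a fixed scalarization $\langle c,F\rangle$ has complexity $\mathcal O(\varepsilon^{-1})$ on these examples, by the scalar theory, but it need not decrease $F$ in the order $\preceq_C$.

## 6 Conclusions

For definable VOPs, the complexity exponent of descent methods is exactly $4/3$ whenever the ordering cone is not polyhedral. Correspondingly, the optimal exponent for the merit function of the interior Bregman gradient method is $3/2$. The upper bounds follow from a Sard theorem for monotone chains, and the lower bounds use only one curved piece of the boundary of the cone.

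Three questions remain open. The constants in the upper bounds come from compactness and are not explicit. We do not know whether the loss $\eta$ in these bounds can be removed. Finally, for a single second-order cone our lower bound uses a $C^2$ semialgebraic objective, and we do not know whether polynomials attain the same exponent.
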